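# Conditional SMC genealogies without bounds on the potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coalescent limits for conditional sequential Monte Carlo (SMC) with multinomial resampling have so far been stated for uniformly mixing kernels and for potentials bounded above and below. We first remove the bounds on the potentials. Take uniformly mixing kernels, potentials that depend on the current state, and any reference trajectory. If generations with very uneven weights do not cluster, the genealogy is asymptotically that of an explicit chain with independent weights. For time-homogeneous models of this kind, averaged over a reference drawn from the smoothing distribution, the only Λ-coalescent limits are the Beta$(1-\gamma,\gamma)$-coalescents, $0\le\gamma\le1$. The limit is Kingman's if and only if the potential has slowly varying truncated second moment. A filtering model with Student state noise gives simultaneous multiple mergers instead.

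We then remove uniform mixing as well. Consider a stationary hidden Markov model whose signal is ergodic in total variation and whose observation density is positive. Draw the data from the model and the reference from the smoothing distribution. If an explicit second moment $\kappa$ is finite, the genealogy converges to Kingman's coalescent on the time scale $N/\kappa$. Otherwise it coalesces within $o(N)$ generations. All limits are for finite-dimensional distributions.

## 1 Notation

Let $\mu$ be a probability measure on a Polish space, let $K_1,\dots,K_T$ be Markov kernels, and let $g_0(x)$ and $g_t(x,x')$ be strictly positive potentials. The smoothing distribution is
$$\pi(dx_{0:T})\propto\mu(dx_0)g_0(x_0)\prod_{t=1}^TK_t(x_{t-1},dx_t)\,g_t(x_{t-1},x_t).$$
We assume that the normalising constant is finite at every horizon, and rescale the potentials so that it is always 1. This does not affect the algorithm. Put $Q_t(x,dx')=K_t(x,dx')g_t(x,x')$ and
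$$\phi_t=(g_0\mu)Q_1\cdots Q_t,\qquad \beta_t=Q_{t+1}\cdots Q_T1,\qquad h_t(x,x')=g_t(x,x')\beta_t(x').$$
Under $\pi$ the coordinates form a Markov chain with marginals $\pi_t=\beta_t\phi_t$ and kernels
$$S_t(x,dx')=K_t(x,dx')\,h_t(x,x')/\beta_{t-1}(x).$$
We write $S_{s,t}=S_{s+1}\cdots S_t$ and $mS_t(\Psi)=\iint m(dx)S_t(x,dx')\Psi(x,x')$. The total variation norm is $\|m\|=\sup_{|\psi|\le1}|m(\psi)|$, and $|z|$ is the $\ell^1$ norm of a vector.

There are $N$ free particles and an immortal particle, labelled 0, which follows a reference trajectory $x^*_{0:T}$.

> **Algorithm 1** Conditional SMC with multinomial resampling
>
> 1. Set $X_0^0=x_0^*$ and sample $X_0^1,\dots,X_0^N$ independently from $\mu$. Set $g_0^i=g_0(X_0^i)$.
> 2. For $t=1,\dots,T$, with $w_{t-1}^i=g_{t-1}^i/\sum_{j=0}^Ng_{t-1}^j$:
>    - set $a_t^0=0$ and $X_t^0=x_t^*$;
>    - independently for $i=1,\dots,N$, sample $a_t^i\sim w_{t-1}$ and then $X_t^i\sim K_t(X_{t-1}^{a_t^i},\cdot)$;
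>    - set $g_t^i=g_t(X_{t-1}^{a_t^i},X_t^i)$ for $i=0,\dots,N$.

We write $b_t=h_t(x^*_{t-1},x^*_t)$. The reference is *in equilibrium* if it is drawn from $\pi$, as in a stationary particle Gibbs sampler. We assume that $\beta_t$ is almost surely finite at every particle. This holds in all our applications, since either $\beta_t$ is bounded, or the reference is in equilibrium and each particle's law is absolutely continuous with respect to $\phi_t$.

Fix $n$. Let $I_0=0$, and let $I_1,\dots,I_n$ be independent draws from $w_T$. These are distributed as the parents of $n$ given free particles in one further generation. The genealogy $G_r$ is the partition of $\{0,\dots,n\}$ in which $i$ and $j$ share a block when $I_i$ and $I_j$ have the same ancestor in generation $(T-r)\vee0$.

Throughout, $N\to\infty$ and $T/N\to\infty$. The model and reference may be random and may depend on $N$. They are measurable with respect to a σ-field $\mathcal E$, conditionally on which the algorithm is run. Let $R_N\le T$. We call $G$ *equivalent up to lag $R_N$* to a process $\Pi$ if, for each $k$ and all deterministic lags $r_1<\dots<r_k<R_N$, possibly depending on $N$,
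$$\mathbb E\big\|\mathrm{Law}(G_{r_1},\dots,G_{r_k}\mid\mathcal E)-\mathrm{Law}(\Pi_{r_1},\dots,\Pi_{r_k}\mid\mathcal E)\big\|\longrightarrow0 .$$

For a probability measure $\Lambda$ on $[0,1]$, the Λ-coalescent (Pitman, 1999; Sagitov, 1999) merges any given $k\ge2$ out of $l$ blocks at rate $\int u^{k-2}(1-u)^{l-k}\Lambda(du)$. Kingman's coalescent is the case $\Lambda=\delta_0$.

## 2 Summary of earlier work and of the results

Koskela et al. (2018, Lemma 3) work under two conditions. The first is that, for probability measures $\lambda_t$ and a constant $\varepsilon\in(0,1)$,
$$K_t(x,dx')=q_t(x,x')\lambda_t(dx'),\qquad \varepsilon\le q_t\le1/\varepsilon .\tag{M}$$
The second is that the potentials are bounded above and away from zero.

Under these conditions Brown (2020, Theorems 1 and 3) states that conditional SMC genealogies converge to Kingman's coalescent, on a time scale built from the offspring counts. See also Brown et al. (2021, 2023). Those arguments use a transition formula that a counterexample of Rubenthaler showed to fail when fitness is inherited. Koskela et al. (2024) discuss the counterexample and give a corrected criterion on a different random time scale. They verify it under strong mixing conditions, and suggest that these could be relaxed.

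We remove the conditions in two stages.

- Section 4 keeps (M) and allows arbitrary potentials of the current state. Theorem 1 describes the genealogy for any reference, under a non-clustering condition. For equilibrium references, Theorem 2 classifies the limits of time-homogeneous models, and Theorem 3 treats a filtering model with outliers.
- Section 5 drops (M). Theorem 4 is a general criterion. It covers Brown's setting, and shows that the Kingman limit fails there for some references. Theorem 5 gives a necessary and sufficient condition for a Kingman limit on the time scale $N$. It applies to well-specified ergodic hidden Markov models with positive observation density and an equilibrium reference.

When the condition of Theorem 5 fails outside the setting of Section 4, we do not identify the faster time scale or its limit.

Several ideas come from elsewhere. Weighting particles by $\beta_t$ is the classical device of reproductive value. Tough (2021) used it to obtain a Wright–Fisher limit for the Fleming–Viot particle system. Lemma 1 uses moment duality in the lookdown form of Donnelly and Kurtz (1996), and coalescents with a distinguished block are due to Foucart (2011). Lemma 4 is the change of measure of Andrieu et al. (2010), in a form close to Whiteley and Lee (2014).

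For independent heavy-tailed weights, Beta limits are known from Schweinsberg (2003) and Huillet (2014). Foucart and Hénard (2013) found the Beta$(2-\alpha,\alpha-1)$-coalescent in stable branching processes conditioned to survive. The constant $\kappa-1$ appears as a variance in Bérard et al. (2014), under strong mixing.

## 3 Reduction to a single generation

Put $h_t^i=g_t^i\beta_t(X_t^i)$ and
$$p_t^i=\frac{h_t^i}{\sum_jh_t^j},\qquad m_t=\sum_ip_t^i\delta_{X_t^i},\qquad \rho_t=m_t(1/\beta_t),\qquad \zeta_t^i=\rho_{t-1}h_t^i .$$
Then $p_t^i=\rho_tw_t^i\beta_t(X_t^i)$, $p_T=w_T$ and $\zeta_t^0=\rho_{t-1}b_t$.

### 3.1 Colouring the particles

A *colouring* consists of a finite set $D$ and deterministic stochastic matrices $\mathsf C_t$ on $D$. All particles start with the same colour. Each particle $i$ of generation $t$, including the immortal one, independently draws its colour $c_t^i$ from the row of $\mathsf C_t$ indexed by its parent's colour. Let $\mathcal F_t$ be generated by $\mathcal E$ and the coloured system up to time $t$. Constants $C$ may depend on $n$ and $D$, and may change from line to line.

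Let $m_t^c$ be the part of $m_t$ carried by particles of colour $c$, and let $P_t(c)$ be its mass. Put
$$\bar m_{t-1}^c=\sum_{c'}m_{t-1}^{c'}\mathsf C_t(c',c),\qquad \bar P_{t-1}=P_{t-1}\mathsf C_t .$$
For a free particle $j$, the definitions give
$$\mathbb E\big[\zeta_t^j\,\Psi(X_{t-1}^{a_t^j},X_t^j)\,\mathbb I\{c_t^j=c\}\mid\mathcal F_{t-1}\big]=\bar m_{t-1}^cS_t(\Psi).\tag{1}$$

Our comparison processes are built from random maps $\sigma_t$ of $\{0,\dots,n\}$ into itself. These fix 0 and are independent given $\mathcal E$. Let $\Pi_r$ be the partition into level sets of $\sigma_{T-r}\circ\dots\circ\sigma_T$. For $f:D^{n+1}\to[-1,1]$ and $z\in\mathbb R_+^D\setminus\{0\}$ define
$$U_tf(c_0,\dots,c_n)=\mathbb E[f(c_{\sigma_t(0)},\dots,c_{\sigma_t(n)})\mid\mathcal E],\qquad F_{f,c_0}(z)=\sum_{c_1,\dots,c_n}f(c_0,\dots,c_n)\prod_{i=1}^n\frac{z_{c_i}}{|z|}.$$
The function $F_{f,c_0}$ is homogeneous of degree zero. Its derivatives of order $k\le3$ are bounded by $C|z|^{-k}$. With $e_c$ the unit vectors, the one-step error is
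$$\mathrm{err}_t=\sup_{f,c_0}\Big|\mathbb E\Big[F_{f,c_0}\Big(\zeta_t^0e_{c_0}+\sum_{j=1}^N\zeta_t^je_{c_t^j}\Big)\Bigm|\mathcal F_{t-1}\Big]-F_{U_tf,c_0}(\bar P_{t-1})\Big|.$$

**Lemma 1.** *If $\sum_{t>T-R_N}\mathrm{err}_t\to0$ in probability for every colouring, then $G$ is equivalent to $\Pi$ up to lag $R_N$.*

*Proof.* Take $D=\{1,\dots,d\}^k$. In generation $T-r_l$ resample the $l$th coordinate of each colour uniformly, and otherwise copy colours from parent to child.

Fix $f_T=f$. Obtain $f_{t-1}$ by applying $\mathsf C_t$ to each argument of $U_tf_t$. For $t_0=T-r_k-1$ the function $f_{t_0}$ is constant. Its value is the mean of $f$, given $\mathcal E$, when each block of each $\Pi_{r_l}$ receives an independent uniform $l$th coordinate.

Let $V_t=F_{f_t,c_t^0}(P_t)$. Then $V_{t_0}=f_{t_0}$, and $V_T$ is the mean, given $\mathcal F_T$, of $f$ at the colours of $I_0,\dots,I_n$. Averaging over $c_t^0$ gives
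$$|\mathbb E[V_t\mid\mathcal F_{t-1}]-V_{t-1}|\le\mathrm{err}_t.$$
The errors are predictable, so we may stop $V$ just before their running sum exceeds 1. As $|V_t|\le1$,
$$\big|\mathbb E[V_T\mid\mathcal E]-f_{t_0}\big|\le3\,\mathbb E\Big[1\wedge\sum_{t>t_0}\mathrm{err}_t\Bigm|\mathcal E\Big].$$
The right side tends to zero in mean, so the two laws of the colours agree asymptotically.

In both systems the partition at lag $r_l$ is the partition by $l$th coordinates, for all $l$, except with probability at most $k(n+1)^2/d$. Let $d\to\infty$. □

### 3.2 Averaging within colours

For a bounded $\mathcal E$-measurable function $\psi$, put
$$\Upsilon_t(\psi)=\sum_c|m_t^c(\psi)-\bar m_{t-1}^c(S_t\psi)|,\qquad \Theta_t(\psi)=\sum_c|m_t^c(\psi)-P_t(c)\pi_t(\psi)|.$$
Also let
$$\hat\omega_t=m_{t-1}S_t\big(1\wedge(\rho_{t-1}h_t/N)\big)+1\wedge(\zeta_t^0/N).$$

**Lemma 2.** *We have $\mathbb E[\Upsilon_t(\psi)\mid\mathcal F_{t-1}]\le C\|\psi\|_\infty\hat\omega_t^{1/2}$. Moreover, for $t'\le t$ and $\bar\psi=\psi-\pi_t(\psi)$,*
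$$\Theta_t(\psi)\le m_{t'}(|S_{t',t}\bar\psi|)+\sum_{s=t'+1}^t\Upsilon_s(S_{s,t}\bar\psi).\tag{2}$$

*Proof.* Let $|\psi|\le1$. As $\Upsilon_t\le2$, we may assume $\zeta_t^0\le N$. Condition on $\mathcal F_{t-1}$. By (1), a free particle satisfies
$$N^{-1}\mathbb E[\zeta^2;\zeta\le N]+\mathbb E[\zeta;\zeta>N]\le\hat\omega_t.$$
Truncating at $N$ shows that $x=N^{-1}\sum_{j=0}^N\zeta_t^j\psi(X_t^j)\mathbb I\{c_t^j=c\}$ is within $\hat\omega_t^{1/2}+3\hat\omega_t$ of $x_0=\bar m^c_{t-1}(S_t\psi)$ in $L^1$. The same bound holds between $y=N^{-1}\sum_j\zeta_t^j$ and 1. Now $m_t^c(\psi)=x/y$ and $|x|\le y$, so
$$|x/y-x_0|\le|x-x_0|+|y-1|.$$
This proves the first claim.

For (2), iterate the inequality $\sum_c|m_t^c(\psi)|\le\Upsilon_t(\psi)+\sum_c|m_{t-1}^c(S_t\psi)|$, starting from $\bar\psi$. □

## 4 Relaxing the bounds on the potentials

In this section (M) holds, and $g_t(x,x')=g_t(x')$ is otherwise arbitrary. Constants may also depend on $\varepsilon$.

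Let $\eta_t=\phi_{t-1}K_t$, so that $\pi_t=h_t\eta_t$. The density $k_t(x,\cdot)=dK_t(x,\cdot)/d\eta_t$ lies in $[\varepsilon^2,\varepsilon^{-2}]$. Hence so do $\beta_{t-1}(x)=\pi_t(k_t(x,\cdot))$ and $\rho_{t-1}$. It follows that
$$\varepsilon^4\pi_t\le S_t(x,\cdot)\le\varepsilon^{-4}\pi_t.$$
In particular $S_t$ contracts oscillations by the factor $\theta=1-\varepsilon^4$.

### 4.1 Comparison with independent weights

The *independent-weight chain* has the following step $t$. Put $H^0=b_t$, and draw $H^1,\dots,H^N$ independently from the law of $h_t$ under $\eta_t$. Put $J_0=0$, and draw $J_1,\dots,J_n$ independently with probabilities proportional to $H^0,\dots,H^N$. Set $\sigma_t(j)=\min\{i:J_i=J_j\}$, so that blocks choosing the same label merge.

The unevenness of generation $t$ is measured by
$$\omega_t=\pi_t\big(1\wedge (h_t/N)\big)+1\wedge (b_t/N),\qquad\omega_0=1.$$
Put $\xi_t=\sum_{s=0}^{t-1}\theta^{t-1-s}\omega_s^{1/2}$.

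**Theorem 1.** *Assume (M), and let the potentials depend on the current state only. For any reference trajectory, $G$ is equivalent to the independent-weight chain up to lag $R_N$, provided that*
$$\sum_{t>T-R_N}\omega_t\xi_t\to0\quad\text{in probability.}\tag{3}$$
*The probability, given $\mathcal E$, of a merger in step $t$ of that chain is at most $C\omega_t$.*

Condition (3) holds if $\sum_{t>T-R_N}\omega_t$ is bounded and $\max_{t\ge1}\omega_t\to0$. It also allows isolated generations in which a few particles carry all the weight.

*Proof.* We show that $\mathbb E[\mathrm{err}_t\mid\mathcal E]\le C\omega_t\xi_t$, and apply Lemma 1. Write $\rho=\rho_{t-1}$, $P=\bar P_{t-1}$ and $F=F_{f,c_0}$.

Given $\mathcal F_{t-1}$, the position and colour of a free particle have law $u_c(x')\eta_t(dx')$, where
$$u_c(x')=\rho^{-1}\,\bar m^c_{t-1}\big(k_t(\cdot,x')/\beta_{t-1}\big).$$
Both $k_t(\cdot,x')/\beta_{t-1}$ and $1/\beta_{t-1}$ are bounded and have mean 1 under $\pi_{t-1}$. Also $\hat\omega_s\le C\omega_s$. So Lemma 2 with $t'=0$ gives, for every $x'$,
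$$\mathbb E[\mathsf d(x')\mid\mathcal E]\le C\xi_t,\qquad\text{where }\ \mathsf d(x')=|\rho-1|+\sum_c|u_c(x')-P(c)|.\tag{4}$$

Now condition on $\mathcal F_{t-1}$. We have
$$F_{U_tf,c_0}(P)=\mathbb EF\Big(b_te_{c_0}+\sum_{j\ge1}H^je_{c^j}\Big),$$
where the $c^j$ are independent with law $P$ and independent of the $H^j$. Following Lindeberg's method, we replace the vectors $\zeta_t^je_{c_t^j}$ by $H^je_{c^j}$ one at a time. Both kinds have mean $P$.

Let $\underline H^1,\dots,\underline H^N$ be independent, each distributed as $\varepsilon^2H^1$ with probability $\varepsilon^2$ and equal to 0 otherwise. Since $\rho\ge\varepsilon^2$ and $\sum_cu_c\ge\varepsilon^2$, the norm of either kind of vector stochastically dominates $\underline H^1$. In any one replacement, let $\Sigma$ be the sum of the other terms. Then $|\Sigma|$ stochastically dominates $\underline\Sigma=\underline H^2+\dots+\underline H^N$.

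Set $z_0=\varepsilon^4N/8$ and, for $z>0$,
$$\Psi_c(z)=\mathbb E\big[F(\Sigma+ze_c)-F(\Sigma)-z\,\partial_cF(\Sigma)\,\mathbb I\{|\Sigma|\ge z_0\}\big].$$
On $\{|\Sigma|\ge z_0\}$ we have $|\partial_cF(\Sigma+ze_c)-\partial_cF(\Sigma)|\le C\min(z/N^2,1/N)$. On the complement we bound both $|F(\Sigma+ze_c)-F(\Sigma)|$ and $z|\partial_cF(\Sigma+ze_c)|$ by $Cz/(z+|\Sigma|)$. Therefore
$$|\Psi_c(z)|+z|\Psi_c'(z)|\le C\,\mathcal W(z),\qquad \mathcal W(z)=\frac{z^2}{N^2}\wedge\frac zN+\mathbb E\Big[\frac z{z+\underline\Sigma};\ \underline\Sigma<z_0\Big].$$
The function $\mathcal W$ is $\mathcal E$-measurable, and $\mathcal W(az)\le(1\vee a^2)\mathcal W(z)$. Because the means agree, one replacement changes the expectation by
$$\Big|\sum_c\eta_t\big(\Psi_c(\rho h_t)u_c-\Psi_c(h_t)P(c)\big)\Big|\le C\,\eta_t\big(\mathcal W(h_t)\,\mathsf d\big).\tag{5}$$

We claim that
$$N\eta_t(\mathcal W(h_t))\le C\omega_t.\tag{6}$$
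The first term of $\mathcal W$ contributes $\pi_t(1\wedge(h_t/N))$. With $0/0=0$, the second contributes at most
$$\varepsilon^{-4}N\,\mathbb E\Big[\frac{\underline H^1}{\underline H^1+\underline\Sigma};\ \underline\Sigma<z_0\Big]\le\varepsilon^{-4}\,\mathbb P\Big(\sum_{i\ne j}\underline H^i<z_0\text{ for some }j\Big),$$
by exchangeability. On this event, one of two fixed disjoint groups of $\lfloor N/2\rfloor$ terms has sum below $z_0$, although its mean is at least $2z_0$. Split each term according to whether it exceeds $N$. The sum of the small parts has variance at most $N^2\omega_t$, and the sum of the large parts has mean at most $N\omega_t$. Chebyshev's and Markov's inequalities bound the probability by $C\omega_t$. This proves (6), and also $\mathbb P(\underline\Sigma<z_0)\le C\omega_t$.

Lastly, replace $\zeta^0_t=\rho b_t$ by $b_t$. This costs at most
$$C|\rho-1|\,\mathbb E\Big[\frac{b_t}{b_t+\underline\Sigma}\Big]\le C|\rho-1|\,\omega_t.$$
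Together with (4)–(6), this gives $\mathbb E[\mathrm{err}_t\mid\mathcal E]\le C\omega_t\xi_t$.

The same estimates give $\mathbb P(J_1=0)\le C\omega_t$ and $\mathbb P(J_1=J_2\ne0)\le CN\eta_t(\mathcal W(h_t))$, which proves the last assertion. □

### 4.2 Time-homogeneous models

Fix a model with $K_t=K$, $\lambda_t=\lambda$ and $g_t\propto g$, where $\lambda(g)<\infty$. Constants may now depend on this model.

A kernel whose density is bounded above and below is a strict contraction in Hilbert's projective metric (Birkhoff, 1957). So there are a probability measure $\eta$ and a function $h$ with
$$(g\eta)K\propto\eta,\qquad g\,Kh\propto h,\qquad\eta(h)=1,$$
such that $d\eta_t/d\eta\to1$ and $h_t/h\to1$ uniformly as $t,T-t\to\infty$. These ratios are bounded above and below uniformly in $t\ge1$, and so are $d\eta/d\lambda$ and $h/g$.

For $x>0$, define a rate $v(x)$ and a probability measure $\Lambda_x$ on $[0,1]$ by
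$$v(x)=\eta\Big(\frac{h^2}{h+x}\Big),\qquad \int\psi\,d\Lambda_x=\frac1{v(x)}\,\eta\Big(\frac{h^2}{h+x}\,\psi\Big(\frac h{h+x}\Big)\Big).$$
We interpret Beta$(0,1)$ as $\delta_0$ and Beta$(1,0)$ as $\delta_1$.

**Theorem 2.** *Take a time-homogeneous model satisfying (M), with potential $g(x')$ and $\lambda(g)<\infty$. Let the reference be in equilibrium, let $n\ge2$, and consider the finite-dimensional distributions of $G$ averaged over the reference.*

*(i) Along any subsequence on which $\Lambda_N\to\Lambda$ weakly, $(G_{\lfloor s/v(N)\rfloor})_{s\ge0}$ converges to the Λ-coalescent.*

*(ii) The process $(G_{\lfloor R_Ns\rfloor})_{s\ge0}$ converges to a Λ-coalescent for some deterministic $R_N$ if and only if $v$ is regularly varying at infinity. The index is then $-\gamma$ for some $\gamma\in[0,1]$, we have $R_N\sim1/v(N)$, and the limit is the Beta$(1-\gamma,\gamma)$-coalescent.*

*(iii) Some such scaling gives Kingman's coalescent if and only if $x\mapsto\lambda(g^2\mathbb I\{g\le x\})$ is slowly varying.*

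*Proof.* **(i)** Write $v=v(N)$. Then $v\to0$, and $1/v=O(N)$ since $xv(x)$ increases. As $S_t\le\varepsilon^{-4}\pi_t$, we have $\mathbb E[\omega_t\mid x^*_{0:t-1}]\le Cv$. Over $O(1/v)$ generations the sum in (3) therefore has mean $O(v^{1/2})$. By Theorem 1 we may pass to the independent-weight chain.

Next we average over the reference. Let $\mathsf U_t(x)$ be the transition matrix on partitions in step $t$ when $x_t^*=x$. Let $\mathsf D_t$ be diagonal 0–1 matrices specifying a finite-dimensional event, and let $\mathsf y_T$ be the point mass on the partition into singletons. Define row vectors
$$\mathsf y_{t-1}(x)=\int S_t(x,dx')\,\mathsf y_t(x')\mathsf U_t(x')\mathsf D_t .$$
Once all constraints have been imposed, the probability of the event is the total mass of $\pi_t(\mathsf y_t)$.

Theorem 1 gives $\pi_t(\|\mathsf U_t-I\|)\le Cv$. Hence $\operatorname{osc}\mathsf y_{t-1}\le\theta\operatorname{osc}\mathsf y_t+Cv$ in $\ell^1$, and so $\operatorname{osc}\mathsf y_t\le Cv$ for all $t$. Consequently
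$$\pi_{t-1}(\mathsf y_{t-1})=\pi_t(\mathsf y_t)\,\pi_t(\mathsf U_t)\,\mathsf D_t+O(v^2).$$
The total error is $O(v)$, so we may draw $H^0$ afresh in each step from the law of $h_t$ under $\pi_t$.

This is the size-biased law of $H^1$. After a uniform relabelling, the weights are therefore $N+1$ independent copies of $H^1$ tilted by their average. Given the weights, $J_0,\dots,J_n$ are then independent and identically distributed. So the step is exchangeable in all $n+1$ lineages.

The laws of $H^1$ have mean 1 and are uniformly integrable in $t$. Hence $N^{-1}\sum_{j\ge1}H^j\to1$ in probability, and downward deviations have exponentially small probability, uniformly in $t$. As $N,T-t\to\infty$, the probability that $k\ge2$ given lineages choose the same label is thus
$$\Phi_k=\mathbb E\Big[\Big(\frac{H^0}{\sum_jH^j}\Big)^{k-1}\Big]=v\int u^{k-2}\Lambda_N(du)+o(v).$$
The probability of two distinct mergers is bounded by a constant times
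$$\mathbb P(J_1=0,\ J_2=J_3\ne0)\le N\,\mathbb E\Big[\frac{H^0}{H^0+N/2}\Big]\,\mathbb E\Big[\Big(\frac{H^1}{H^1+N/2}\Big)^2\Big]+Ne^{-N/C}=O(v^2).$$
By inclusion–exclusion, exactly $k$ given blocks out of $l$ merge with probability
$$\sum_i(-1)^i\binom{l-k}i\Phi_{k+i}+o(v)=v\int u^{k-2}(1-u)^{l-k}\Lambda(du)+o(v).$$
Any bounded number of steps near $T$ contributes $O(v)$. Multiplying the transition matrices proves (i).

**(ii)** Differentiation gives
$$\int(1-u)^k\Lambda_x(du)=\frac{(-x)^kv^{(k)}(x)}{k!\,v(x)}.\tag{7}$$
Suppose that $v$ is regularly varying of index $-\gamma$. Since $v(x)$ decreases and $xv(x)$ increases, $\gamma\in[0,1]$. The completely monotone functions $y\mapsto v(xy)/v(x)$ converge to $y^{-\gamma}$. By convexity at each order, all their derivatives converge too. So (7) tends to $\gamma(\gamma+1)\cdots(\gamma+k-1)/k!$. These moments identify the limit of $\Lambda_x$ as Beta$(1-\gamma,\gamma)$, and (i) applies.

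Conversely, suppose that the scaling $R_N$ gives a Λ-coalescent. Every subsequence has a further subsequence on which $\Lambda_N$ converges, to $\Lambda'$ say. Comparing the merger time of two lineages with (i) gives $R_Nv(N)\to1$. Comparing three lineages then gives $\int u\,d\Lambda'=\int u\,d\Lambda$. So the first moment of $\Lambda_N$ converges along the whole sequence. The same holds for real $x$, because replacing $x$ by $\lfloor x\rfloor$ changes the integrands by factors $1+O(1/x)$. By (7), $xv'(x)/v(x)$ converges, so $v$ is regularly varying.

**(iii)** By the proof of (ii), $v$ is regularly varying of index $-1$ exactly when $\int u\,d\Lambda_x\to0$, that is, when
$$\eta\Big(\frac{h^3}{(h+x)^2}\Big)=o\Big(\eta\Big(\frac{h^2}{h+x}\Big)\Big).$$
This property is unchanged when $(\eta,h)$ is replaced by $(\lambda,g)$. It is therefore equivalent to regular variation of index $-1$ of $\lambda(g^2/(g+x))$.

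Karamata's theorem for Stieltjes transforms (Bingham et al., 1987, Theorem 1.7.4) says that, for nondecreasing $V$ and $0<\gamma\le1$, the function $\int dV(y)/(x+y)$ is regularly varying of index $-\gamma$ if and only if $V$ is regularly varying of index $1-\gamma$. Apply it with $V(y)=\lambda(g^2\mathbb I\{g\le y\})$ and $\gamma=1$. □

**Remark 1.** Suppose that $\eta(h>x)$ is regularly varying of index $-\alpha$, with $1<\alpha<2$. The same theorem of Karamata gives $\gamma=\alpha-1$. The limit is then Beta$(2-\alpha,\alpha-1)$, whereas independent weights without conditioning give Beta$(2-\alpha,\alpha)$. So the single immortal particle changes the limiting tree.

### 4.3 A filtering model with outliers

Consider the model
$$X_t=\mathsf a(X_{t-1})+V_t,\qquad Y_t=X_t+W_t,$$
where $\mathsf a$ is bounded and measurable, with limits at $\pm\infty$. The noise variables are independent. Each $W_t$ is standard normal, and each $V_t$ has the Student density $f_\nu(x)\sim C_\nu|x|^{-1-\nu}$, with $\nu>0$. We use the bootstrap filter: $\mu$ is the law of $X_0$, $K_t$ is the signal kernel, and $g_t(x')\propto e^{-(Y_t-x')^2/2}$.

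Define a coalescent from a Poisson process of points $(s,z)\in(0,\infty)^2$ with intensity $2C_\nu z^{-1-\nu}ds\,dz$. At each such time $s$, do the following.

1. Draw a homogeneous Poisson process on $\mathbb R$ of rate $C_\nu z^{-1-\nu}$, and add one independent standard normal point.
2. Assign the block containing 0 to the added point. Every other block independently chooses a point $u$ with probability proportional to $e^{-u^2/2}$.
3. Merge the blocks at each point.

**Theorem 3.** *In this model, let the data be drawn from the model and let the reference be in equilibrium. Averaged over both, $(G_{\lfloor sN^{\nu/(\nu+1)}\rfloor})_{s\ge0}$ converges to the coalescent just defined, in finite-dimensional distributions.*

*Proof.* We may take $x^*=X$. Put $\gamma=\nu/(\nu+1)$ and consider the last $O(N^\gamma)$ generations.

The ratio $f_\nu(x'-\mathsf a(x))/f_\nu(x')$ is bounded above and below, so (M) holds. It tends to 1 uniformly in $x$ as $|x'|\to\infty$, so $\eta_t$ has density $(1+o(1))f_\nu$ at infinity. Since $\log f_\nu$ is Lipschitz,
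$$\beta_t(x)/\beta_t(\tilde x)\le e^{C|\mathsf a(x)-\mathsf a(\tilde x)|}.$$
All these estimates are uniform in $t$ and in the data.

The integral of $e^{-(Y_t-x')^2/2}$ against $\eta_t$ is at least $f_\nu(Y_t)/C$. Hence $h_t\le C/f_\nu(Y_t)$, and
$$\omega_t\le C\big(1\wedge N^{-1}(1+|V_t+W_t|)^{1+\nu}\big).$$
The upper bounds are independent and have mean $O(N^{-\gamma})$. So (3) holds, and we may pass to the independent-weight chain. The same bound shows that the steps with $|Y_t|\le\delta N^{1-\gamma}$ produce a merger with total probability $O(\delta)+o(1)$.

We have $Y_t-V_t=O(\sqrt{\log N})$ uniformly over these generations, with probability tending to 1. So, on $\{|z|>\delta\}$, the points
$$\big((T-t)N^{-\gamma},\ Y_tN^{\gamma-1},\ W_t\big)$$
converge to a Poisson process with intensity $C_\nu|z|^{-1-\nu}ds\,dz$ and independent standard normal marks.

Consider a step with $Y_tN^{\gamma-1}\to z\ne0$, and centre positions at $Y_t$. The $N$ draws from $\eta_t$ converge to a Poisson process of rate $\lim Nf_\nu(Y_t)=C_\nu|z|^{-1-\nu}$. The reference is at $-W_t$. Up to a common factor, the weight at $u$ is $(1+o(1))e^{-u^2/2}$ on compact sets and at most $Ce^{-u^2/2}$ everywhere. The expected weight of the free points outside $[-L,L]$ is at most
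$$C_\delta\int_{|u|>L}e^{-u^2/2}(1+|u|)^{1+\nu}du.$$
So the law of this step converges to the one in the definition of the limit.

Its merger probability inherits the bound $C(1\wedge|z|^{1+\nu})$. The limit therefore has finite rates, and its points with $z\le\delta$ contribute $O(\delta)$. Let $\delta\to0$. □

## 5 Relaxing the mixing assumption

We now drop (M), and again allow potentials $g_t(x,x')$.

### 5.1 A criterion on the time scale N

Let $V_t\ge0$ be random variables depending on $N$ and possibly on an integer $L$. We call them *negligible* if, for all $u,\delta>0$,
$$\lim_{L\to\infty}\limsup_{N\to\infty}\ \mathbb P\Big(\frac1N\sum_{T-uN<t\le T}V_t>\delta\Big)=0 .$$
Given finite $\mathcal E$-measurable numbers $\kappa_t\ge0$, the conditions are that the following quantities be negligible.

- **(A)** $\int m_{t-L}(dx)\,\|S_{t-L,t}(x,\cdot)-\pi_t\|$.
- **(B)** $(m_t+\pi_t)\big(\beta_t^{-1}\mathbb I\{\beta_t^{-1}>L\}\big)$.
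- **(C)** $\tau_t:=m_{t-1}S_t\big((\rho_{t-1}h_t\wedge N)\,\mathbb I\{\rho_{t-1}h_t>L\}\big)$, and also $(1+\rho_{t-1})b_t\mathbb I\{b_t>L\}$.
- **(D)** $|\kappa_t-\pi(h_t\wedge L)|$.

**Lemma 3.** *Suppose that (A) and (B) hold and that $\hat\omega_t$ is negligible. Then $|\rho_t-1|$ is negligible. For every colouring and every fixed $L_0$, so is*
$$\sum_c\big|\bar m_{t-1}^cS_t(\rho_{t-1}h_t\wedge L_0)-\bar P_{t-1}(c)\,\pi(h_t\wedge L_0)\big|.$$

*Proof.* Take $\mathcal E$-measurable functions with $|\psi_t|\le1$, and use (2) with $t'=t-L$. The first term is negligible by (A). For fixed $L$, the time average of the second tends to zero in mean, by Lemma 2 and because $\hat\omega_t\le2$. So $\Theta_t(\psi_t)$ is negligible.

Since $\rho_t-1=(m_t-\pi_t)(1/\beta_t)$, truncation and (B) give the first claim. For the second, use $|\rho h\wedge L_0-h\wedge L_0|\le L_0|\rho-1|$, and apply the estimate for $\Theta_{t-1}$ to the function $x\mapsto\delta_xS_t(h_t\wedge L_0)$. □

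In the *$(\kappa,b)$-coalescent*, each pair of blocks not containing 0 merges at rate $\kappa$. Each such block merges with the block of 0 at rate $b$.

**Theorem 4.** *Assume (A)–(D). For every $u$, $G$ is equivalent up to lag $uN$ to the process whose step $t$ runs the $(\kappa_t,b_t)$-coalescent for time $1/N$.*

*Suppose also that there are constants $\kappa$ and $b$ such that, for every $s$,*
$$\frac1N\sum_{t>T-sN}\kappa_t\to\kappa s,\qquad\frac1N\sum_{t>T-sN}b_t\to bs\qquad\text{in probability.}$$
*Then the finite-dimensional distributions of $(G_{\lfloor Ns\rfloor})_{s\ge0}$ given $\mathcal E$ converge in probability to those of the $(\kappa,b)$-coalescent.*

*Proof.* By (B), the time averages of $\rho_t$ are tight. Since $\hat\omega_t\le(L+\tau_t+\zeta_t^0)/N$, condition (C) shows that $\hat\omega_t$ is negligible. So Lemma 3 applies.

Let $\vartheta_{ij}f$ be $f$ with its $j$th argument replaced by its $i$th. The proposed step has $U_t=\exp\{(\kappa_t\mathcal A+b_t\mathcal B)/N\}$, where
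$$\mathcal A=\sum_{1\le i<j\le n}(\vartheta_{ij}-I),\qquad\mathcal B=\sum_{j=1}^n(\vartheta_{0j}-I).$$
Write $F=F_{f,c_0}$ and $P=\bar P_{t-1}$. Direct differentiation and homogeneity give
$$\partial_{c_0}F(P)=F_{\mathcal Bf,c_0}(P),\qquad\tfrac12\sum_cP(c)\,\partial_c^2F(P)=F_{\mathcal Af,c_0}(P),\qquad P^{\mathsf T}\nabla^2F(P)P=0.\tag{8}$$

Condition on $\mathcal F_{t-1}$ and let $N>L$. By (1), a free particle has $\mathbb E[\zeta(\zeta\wedge N);\zeta>L]=\tau_t$. So some free particle has $\zeta>N$ with probability at most $\tau_t/N$. Up to an error of that order, we may evaluate $F$ at $P+\Delta$, where
$$\Delta=\frac1N\Big(\zeta_t^0e_{c_0}+\sum_{j\ge1}\zeta_t^j\,\mathbb I\{\zeta_t^j\le N\}\,e_{c_t^j}\Big)-P.$$
Let $s_c=\mathbb E[(\zeta_t^1)^2;\ \zeta_t^1\le N,\ c_t^1=c]$. Then
$$\mathbb E\Delta=\frac{\zeta_t^0}Ne_{c_0}+O\Big(1\wedge\frac{\tau_t}N\Big),\qquad \mathbb E\Delta\Delta^{\mathsf T}=\frac{\operatorname{diag}(s_c)-PP^{\mathsf T}}N+O\Big(\frac{\tau_t}N+\frac{(\zeta_t^0)^2}{N^2}\Big).$$

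Because $F$ is bounded, the remainder in its second-order expansion at $P$ is at most $C(|\Delta|^2\wedge|\Delta|^3)$. Split $\Delta$ into its mean and the two centred sums over $\{\zeta\le L\}$ and $\{L<\zeta\le N\}$. Use the cubic bound for the first centred sum and the quadratic bound for the other two parts. The expected remainder is at most
$$C\{L^3N^{-3/2}+\tau_t/N+(\zeta_t^0/N)^2\}.$$
Combining this with (8) and the first-order expansion of $U_t$, we find
$$N\,\mathrm{err}_t\le C\Big\{|\zeta_t^0-b_t|+\sum_c|s_c-\kappa_tP(c)|+\frac{(\zeta_t^0+b_t+\kappa_t)^2}N+\tau_t+\frac{L^3}{\sqrt N}\Big\}.$$

The last two terms are negligible. So are the first three, for the following reasons.

- The first is at most $L|\rho_{t-1}-1|+(1+\rho_{t-1})b_t\mathbb I\{b_t>L\}$.
- For the second, $|s_c-\bar m^c_{t-1}S_t(\rho_{t-1}h_t\wedge L)|\le\tau_t$, and Lemma 3 and (D) apply.
- For the third, $\zeta_t^0+b_t+\kappa_t\le3L+V_t$ with $V_t$ negligible, and $N^{-2}\sum V_t^2\le(N^{-1}\sum V_t)^2$.

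Since $\mathrm{err}_t$ does not depend on $L$, Lemma 1 gives the first assertion.

For the second assertion, drive each $\vartheta_{ij}$ by its own unit Poisson process, run on the corresponding cumulative clock. The clocks converge locally uniformly in probability, by monotonicity. Hence the jump times converge, and their order eventually agrees with that of the limit. □

**Remark 2.** Under (M) with potentials bounded above and below, $h_t$, $1/\beta_t$ and $\rho_t$ are bounded, and $S_t$ contracts uniformly. So (A)–(D) hold for every reference, with $\kappa_t=\pi(h_t)$. This is the setting of Brown (2020).

The two rates need not agree. Let $K_t(x,\cdot)=\mu$, and let $g$ take the values $1/2$ and $3/2$ with equal probability under $\mu$. Keep the reference in $\{g=3/2\}$. Then $\kappa=5/4$ and $b=3/2$. The probability that lineages 1 and 2 are distinct at lag $Ns$ tends to
$$\tfrac{12}{11}e^{-3s/2}-\tfrac1{11}e^{-17s/4}.$$
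The pair merger rates computed from the offspring counts are independent here, with mean $(5/4+o(1))/N$ and variance $O(N^{-2})$. So Brown's time change is asymptotically linear, and cannot make this law exponential. A Kingman limit therefore needs some condition on the reference.

### 5.2 Equilibrium references

Let the model be measurable with respect to $\mathcal Y\subset\mathcal E$, and let the reference have law $\pi$ given $\mathcal Y$. Permute the labels of each generation uniformly and independently. Let $\mathcal H_t$ be generated by $\mathcal Y$ and the relabelled positions, parents and colours up to time $t$. It does not record which particle is immortal. Put
$$Z_t=\prod_{s=0}^t\frac1{N+1}\sum_ig_s^i,\qquad M_t=\frac{Z_t}{\rho_t},\qquad\text{so that}\quad\frac{M_t}{M_{t-1}}=\frac1{N+1}\sum_j\zeta_t^j .$$

**Lemma 4.** *Given $\mathcal Y$, the relabelled system up to time $t$ has density $M_t$ with respect to standard SMC with $N+1$ particles. Given $\mathcal H_t$, the label of the immortal particle has law $p_t$. In particular, $\mathbb E[m_t\mid\mathcal Y]=\pi_t$ and $\mathbb E\rho_t=1$.*

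*Proof.* Let $i_0,\dots,i_t=i$ be the ancestral line of $i$. Relative to standard SMC, the joint density of the system and the event that $i$ is immortal is
$$(N+1)^{-t-1}\,\frac{\beta_t(X_t^i)\prod_{s\le t}g_s^{i_s}}{\prod_{s<t}w_s^{i_s}}=\frac{Z_{t-1}h_t^i}{N+1}=M_tp_t^i .$$
The last claims follow because $x_t^*$ has law $\pi_t$ and $\pi_t(1/\beta_t)=1$. □

**Lemma 5.** *Suppose that generation $t-1$ carries $\mathcal H_{t-1}$-measurable colours 1 and 2, which generation $t$ inherits unchanged. Write $P_t=P_t(1)$. Then $\mathbb E[P_t\mid\mathcal H_{t-1}]=P_{t-1}$, and*
$$\mathbb E[(P_t-P_{t-1})^2\mid\mathcal H_{t-1}]\ge\frac1{3(N+1)}\sum_c(\mathbb I\{c=1\}-P_{t-1})^2\,m_{t-1}^cS_t(\rho_{t-1}h_t\wedge N).$$

*Proof.* Let $\tilde{\mathbb E}$ refer to one step of standard SMC, in which all $N+1$ particles are independent. Put $o^j=\mathbb I\{c_t^j=1\}-P_{t-1}$, and let $\upsilon^j$ be $(\zeta_t^j\wedge N)o^j$ minus its mean. Let $x$, $y$ and $z$ be the averages over $j$ of $\zeta_t^jo^j$, $\upsilon^j$ and $\zeta_t^j$ respectively.

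By Lemma 4 the true step has density $z$, and $P_t-P_{t-1}=x/z$. The conditional mean of this increment is $\tilde{\mathbb E}x=0$, by (1). Its second moment is $\tilde{\mathbb E}[x^2/z]$.

By (1), the sum in the statement equals $\mathsf v=\tilde{\mathbb E}[\zeta(\zeta\wedge N)o^2]$. We have
$$\tilde{\mathbb E}[xy]=\frac{\mathsf v}{N+1},\qquad\tilde{\mathbb E}[\upsilon^2]\le\mathsf v,\qquad\tilde{\mathbb E}[\upsilon^2\zeta]\le2(N+1)\mathsf v.$$
Hence
$$\tilde{\mathbb E}[y^2z]=\frac{\tilde{\mathbb E}[\upsilon^2\zeta]+N\tilde{\mathbb E}[\upsilon^2]}{(N+1)^2}\le\frac{3\mathsf v}{N+1}.$$
The result follows from $(\tilde{\mathbb E}[xy])^2\le\tilde{\mathbb E}[x^2/z]\,\tilde{\mathbb E}[y^2z]$. □

### 5.3 Ergodic hidden Markov models

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be a stationary hidden Markov model on Polish spaces. The signal has kernel $\mathsf P$ and stationary law $\mu$. Given the signal, the observations are independent, with densities $\ell(X_t,\cdot)$ against a σ-finite measure $dy$. We assume
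$$\ell>0,\qquad\|\mathsf P^k(x,\cdot)-\mu\|\to0\quad\text{for $\mu$-almost every }x.\tag{E}$$

The algorithm starts from $\mu$, with $g_0\propto\ell(\cdot,Y_0)$. It uses proposals $K_t=K^{Y_t}$, where $K^y(x,\cdot)$ is a kernel equivalent to $\mathsf P(x,\cdot)$. The potentials are
$$g_t(x,x')\propto\ell(x',Y_t)\,\frac{d\mathsf P(x,\cdot)}{dK^{Y_t}(x,\cdot)}(x').$$

Define a law $\mathbb Q$ for $(X_{-1},X_0,Y)$ as follows. Draw $Y$ from its true law, then $X_{-1}$ from the filter $\mathrm{Law}(X_{-1}\mid Y_{<0})$, and then $X_0$ from $K^{Y_0}(X_{-1},\cdot)$. Let $\mathsf h=d\mathbb P/d\mathbb Q$, which exists by Step 1 below, and put
$$\kappa=\mathbb E_{\mathbb Q}[\mathsf h^2]=\mathbb E[\mathsf h]\in[1,\infty].$$
For the bootstrap proposal, $\kappa-1$ is the expected $\chi^2$-divergence of $\mathrm{Law}(X_0\mid Y)$ from $\mathrm{Law}(X_0\mid Y_{<0})$.

**Theorem 5.** *Assume (E). Let the data be drawn from the model and let the reference be in equilibrium.*

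*(i) If $\kappa<\infty$, the finite-dimensional distributions of $(G_{\lfloor Ns/\kappa\rfloor})_{s\ge0}$, conditional on the data and the reference, converge in probability to those of Kingman's coalescent on $\{0,\dots,n\}$.*

*(ii) If $\kappa=\infty$, then for every $u>0$ the probability that $G_{\lfloor uN\rfloor}$ has a single block tends to 1.*

*Proof.* Take $x^*=X_{0:T}$, $\mathcal Y=\sigma(Y_{0:T})$ and $\mathcal E=\sigma(X,Y)$. Conditioning on $\mathcal E$ gives the same law for $G$ as conditioning on the data and the reference. Write $\mathsf h_t$ for $\mathsf h$ shifted to time $t$.

**Step 1: passage to the two-sided model.** Compare the law of $Y_{>0}$ given $X_0=x$ with its unconditional law. Since $\ell>0$, each is equivalent to $dy_{1:k}$ times its own marginal on $Y_{>k}$. So a set that is null for one of them has probability at most $\|\mathsf P^k(x,\cdot)-\mu\|$ under the other. Letting $k\to\infty$ shows that they are equivalent for almost every $x$. The same argument applies to $Y_{<0}$, because the condition $\|\mathrm{Law}(X_0,X_k)-\mu\otimes\mu\|\to0$ is symmetric in time.

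For a finite interval $I$, the Markov property now shows that the law of $(X_I,Y)$ is equivalent to
$$\mathrm{Law}(X_I)\otimes\mathrm{Law}(Y_{<I})\otimes dy_I\otimes\mathrm{Law}(Y_{>I}).\tag{9}$$
Hence $\mathrm{Law}(X_I\mid Y_J)$ has a positive density $u_I^J$ against $\mathrm{Law}(X_I)$, for any interval $J$. By martingale convergence, these densities converge in $L^1$ as $J$ increases. We have
$$b_t=\frac{d\mathsf P}{dK^{Y_t}}\,\frac{u_{\{t-1,t\}}^{[0,T]}}{u_{\{t-1\}}^{[0,t-1]}},\qquad\beta_t(X_t)=\frac{u_{\{t\}}^{[0,T]}}{u_{\{t\}}^{[0,t]}}.$$
As $t,T-t\to\infty$, it follows that $b_t-\mathsf h_t\to0$ in probability. Since $\pi(h_t\wedge L)=\mathbb E[b_t\wedge L\mid\mathcal Y]$, also
$$\mathbb E\big|\pi(h_t\wedge L)-\mathbb E[\mathsf h_t\wedge L\mid Y]\big|\to0.\tag{10}$$
Likewise $1/\beta_t(X_t)$ converges in law to $u_{\{0\}}^{(-\infty,0]}/u_{\{0\}}^{\mathbb Z}$. Both have mean 1, so $1/\beta_t(X_t)$ is asymptotically uniformly integrable.

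**Step 2: the conditions of Lemma 3.** We use van Handel (2009, Theorems 2.3 and 3.4). Under (E), for almost every $Y$ and almost every pair $x,x'$ drawn independently from $\mathrm{Law}(X_0\mid Y)$,
$$\|\mathrm{Law}(X_L\mid X_0=x,Y)-\mathrm{Law}(X_L\mid X_0=x',Y)\|\to0\qquad(L\to\infty).$$
By Lemma 4, the quantity in (A) has mean
$$\mathbb E\|\mathrm{Law}(X_{t-L},X_t\mid\mathcal Y)-\pi_{t-L}\otimes\pi_t\|.$$
By Step 1, as $t,T-t\to\infty$ this tends to the same expression conditioned on all of $Y$. That limit tends to zero as $L\to\infty$, by van Handel's theorem.

The quantity in (B) has mean $2\mathbb E[\beta_t^{-1}(X_t);\ \beta_t^{-1}(X_t)>L]$, which Step 1 controls. Both means are at most 2, so the times near $T$ do not affect their averages. Thus (A) and (B) hold.

Finally $\mathbb E\hat\omega_t\le2\mathbb P(b_t>L)+2L/N$, by Lemma 4. So $\hat\omega_t$ is negligible, and Lemma 3 applies whether or not $\kappa$ is finite.

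**Step 3: proof of (ii).** Colour generation $t_0=T-\lfloor uN\rfloor$ by fair coin tosses, and let the colours be inherited thereafter. By Lemma 5, $P_t$ is a martingale in $[0,1]$, so its squared increments have total mean at most $1/4$. Also $P_t(1-P_t)$ is a supermartingale, and $\pi(h_t\wedge L)$ is $\mathcal Y$-measurable. For fixed $L$, Lemmas 5 and 3 therefore give
$$\begin{aligned}\frac34&\ge\frac1{N+1}\sum_{t>t_0}\mathbb E\big[\pi(h_t\wedge L)\,P_{t-1}(1-P_{t-1})\big]-o(1)\\&\ge\mathbb E\Big[P_T(1-P_T)\,\frac1{N+1}\sum_{t>t_0}\pi(h_t\wedge L)\Big]-o(1).\end{aligned}$$
The process $(X,Y)$ is ergodic. By (10), the last average converges in $L^1$ to $u\,\mathbb E[\mathsf h\wedge L]$. If $\kappa=\infty$, letting $L\to\infty$ gives $\mathbb E[P_T(1-P_T)]\to0$.

By Lemma 4, $I_0$ and $I_1$ have different colours with probability $2\mathbb E[P_T(1-P_T)]$. This is half the probability that their ancestors at time $t_0$ differ. A union bound proves (ii).

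From now on $\kappa<\infty$.

**Step 4: the reference weights and the clocks.** Let $b_t'$ be defined like $b_t$, but with observations starting at $-\infty$. After a time shift, $b_t'$ is $\mathbb E_{\mathbb Q}[\mathsf h\mid X_{-1},X_0,Y_{\le T-t}]$. The squares of these conditional expectations are uniformly integrable under $\mathbb Q$. So the $b_t'$ are uniformly integrable under $\mathbb P$.

Bayes' formula gives
$$b_t=b_t'\,\Gamma_T/\Gamma_{t-1},\qquad\Gamma_s=p(Y_{0:s}\mid Y_{<0})/p(Y_{0:s}),$$
where $p$ denotes densities of the observations. By (9), $\Gamma_s$ has a positive finite limit almost surely. So the event $\Omega_N=\{\Gamma_T\le2\Gamma_{t-1}\text{ for all }T/2\le t\le T\}$ has probability tending to 1, and
$$\sup_N\ \sup_{T/2\le t\le T}\mathbb E[b_t;\ b_t>L,\ \Omega_N]\to0\qquad(L\to\infty).\tag{11}$$
Thus $b_t\mathbb I\{b_t>L\}$ is negligible, and by Step 1 so is $|b_t-\mathsf h_t|$.

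Put $\kappa_t=\mathbb E[\mathsf h_t\mid Y]$. Then (10) gives (D). By the ergodic theorem, both clocks in Theorem 4 converge to $\kappa s$. It remains to prove (C).

**Step 5: $\max_{T-uN<t\le T}\rho_{t-1}$ is tight.** Lemma 3 controls $\rho_t$ only on average. To exclude rare large values we use the fact that the data come from the model.

Let $\mathcal G_t$ be generated by $Y_{0:t}$ and the relabelled system up to time $t$. The normalised potentials up to time $t$ involve only $Y_{0:t}$, so $Z_t$ is $\mathcal G_t$-measurable. Let $\tilde{\mathbb E}$ now refer to data from the model and standard SMC. Under that law, the system up to time $t$ is independent of $Y_{t+1:T}$ given $Y_{0:t}$. Moreover,
$$\beta_t(x)=\frac{p(Y_{t+1:T}\mid X_t=x)}{p(Y_{t+1:T}\mid Y_{0:t})}$$
has mean 1 given $Y_{0:t}$. So $1/\rho_t=\sum_iw_t^i\beta_t(X_t^i)$ has mean 1 given $\mathcal G_t$ under $\tilde{\mathbb E}$. For $E\in\mathcal G_t$, Lemma 4 yields
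$$\mathbb E[\rho_t;E]=\tilde{\mathbb E}[Z_t;E]=\tilde{\mathbb E}[Z_t/\rho_t;E]=\mathbb P(E).\tag{12}$$

By Lemma 3, we can choose a deterministic $t_0\in[T-2uN,\,T-uN-1]$ with $\rho_{t_0}\to1$ in probability. Put $\bar Z_t=Z_t/Z_{t_0}$ and $\bar M_t=M_t/M_{t_0}$, so that
$$\rho_t=\rho_{t_0}\bar Z_t/\bar M_t.$$
Fix $A>2u\kappa+1$ and let $B=2A^2e^A$. Let $\varsigma$ be the first $t>t_0$ with $\bar Z_t>B$, or $T+1$ if there is none. This is a $(\mathcal G_t)$-stopping time. With probability at least $1-3/A-o(1)$, all of the following hold.

1. $1/2\le\rho_{t_0}\le2$.
2. $\bar M_t\ge1/A$ for all $t\ge t_0$. Indeed, $1/\bar M_t$ is an $(\mathcal H_t)$-martingale by Lemma 4.
3. $\bar M_t\le A\exp(N^{-1}\sum_{s=t_0+1}^t\rho_{s-1}b_s)$ for all $t\ge t_0$. Indeed, $\mathbb E[M_t/M_{t-1}\mid\mathcal F_{t-1}]=(N+\rho_{t-1}b_t)/(N+1)$, so $\bar M_t$ divided by the exponential is a supermartingale.
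4. $\rho_\varsigma\le A$ if $\varsigma\le T$. Indeed, (12) gives $\mathbb E[\rho_\varsigma;\varsigma\le T]\le1$.
5. $N^{-1}\sum_{s>t_0}(\rho_{s-1}\wedge2AB)\,b_s\le A$. Indeed, each summand is at most $b_s+L|\rho_{s-1}-1|+2AB\,b_s\mathbb I\{b_s>L\}$, and Step 4 and Lemma 3 apply.

On this event, items 1 and 2 give $\rho_t\le2AB$ for $t_0\le t<\varsigma$. Suppose that $\varsigma\le T$. Items 3 and 5 give $\bar M_\varsigma\le Ae^A$. Items 1 and 4 then give $\bar Z_\varsigma\le2A^2e^A=B$, a contradiction. So $\rho_t\le2AB$ throughout $[t_0,T]$, which proves tightness.

**Step 6: condition (C).** Steps 4 and 5 show that $(1+\rho_{t-1})b_t\mathbb I\{b_t>L\}$ is negligible. For $\tau_t$ we must account for the exceptional event in (11).

By the Markov property, $\mathbb P(\Omega_N\mid X_{0:T},\mathcal Y)=\chi(X_0)$ for a $\mathcal Y$-measurable function $\chi$. Give colour 1 to the initial particles with $\chi<1/2$ and to their descendants. Give colour 2 to the rest. On the event $\rho_{t-1}\le B'$,
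$$\tau_t\le m^1_{t-1}S_t(\rho_{t-1}h_t\wedge N)+B'\,m^2_{t-1}S_t(h_t\mathbb I\{h_t>L/B'\}).$$
By Lemma 4, the second term has mean
$$B'\,\mathbb E[b_t;\ b_t>L/B',\ \chi(X_0)\ge1/2]\le2B'\,\mathbb E[b_t;\ b_t>L/B',\ \Omega_N].$$
It is therefore negligible by (11).

The mass $P_t$ of colour 1 is a martingale, with mean $\mathbb P(\chi(X_0)<1/2)\le2\mathbb P(\Omega_N^c)\to0$. Hence $\max_tP_t\to0$ in probability, and $\sum_t\mathbb E(P_t-P_{t-1})^2\to0$. By Lemma 5, the first term is negligible too.

Since $B'$ is arbitrary, Step 5 gives (C). Theorem 4 with $b=\kappa$ completes the proof. □

**Corollary 1.** *Take a stable linear Gaussian model with nonsingular noise covariances and the bootstrap proposal. Let the data be drawn from the model and let the reference be in equilibrium. Then Theorem 5(i) holds with*
$$\kappa=\frac{\det\operatorname{Cov}(X_0\mid Y_{<0})}{\det\operatorname{Cov}(X_0\mid Y)}.$$

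*Proof.* Condition (E) holds. Choose coordinates in which the predictive law is standard normal and the smoothing covariance is diagonal, with entries $s\in(0,1]$. Given $Y_{<0}$, the coordinates $\hat x$ of the smoothing mean are independent, with laws $\mathcal N(0,1-s)$. Each contributes to $\kappa$ the factor
$$\mathbb E\int\frac{\mathcal N(x;\hat x,s)^2}{\mathcal N(x;0,1)}\,dx=\frac{\mathbb E\,e^{\hat x^2/(2-s)}}{\sqrt{s(2-s)}}=\frac1s .\qquad\square$$
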